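# Mamba Solves Dynamic Programming with Size Sublinear in the CoT Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Li and Liu showed that a Mamba model of size $O(T)$ can generate a Chain of Thought (CoT) of length $T$ for any dynamic programming (DP) problem. The total cost is then $O(T^2)$, as for a Transformer. We show that this bound is not optimal whenever the input length $n$ is $o(T)$. For every DP problem, size
$$O\!\left(n+T\,\frac{\log\log\log T}{\log\log T}\right)$$
suffices, with the same output sequence and logarithmic precision. For problems made of a constant number of local passes, the saving is polynomial. Our models are deep and narrow: they discard almost all tokens and recompute them before they are needed. We also prove two lower bounds for constructions that use the transition function as a black box. Among these, our general bound is optimal up to the factor $\log\log\log T$, and size $o(T)$ requires depth $T^{1-o(1)}$.

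## 1 Introduction

A Transformer can look back at every token it has produced. Mamba (Gu and Dao, 2023) keeps only a recurrent state of fixed size. This makes each step cheap, but a long reasoning task may force the state to be large.

Dynamic programming is a standard model of such tasks (Feng et al., 2023). Ren et al. (2024, Theorem 4) proved that Mamba of size $O(T)$ solves any DP problem with a CoT of length $T$. They obtained a smaller size only when each step depends on recent tokens. Yang et al. (2024) proved the same general bound for linear attention. Their nearly matching lower bound assumes that $T$ is proportional to the input length $n$. Many DP tables are much larger than their inputs, and for these a question remains: *must the size of Mamba be proportional to the length of its reasoning?*

We show that it need not be. Trading storage for recomputation is a classical idea, but three features of this setting stand in its way. The output is prescribed, so there are no spare tokens for recomputation. A value recomputed in one layer cannot be written to the state of an earlier layer. Finally, a layer adds only one rank-one term to its state per token. We give a recomputation scheme that respects all three restrictions. Our results are the following.

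- We give a condition on the dependency graph under which Mamba can retrieve tokens that it has discarded (Section 3).
- Every DP problem can be solved with size $O(n+T\log\log\log T/\log\log T)$, so the total cost is $o(T^2)$ whenever $n=o(T)$. For multi-pass problems the size drops to $O(n+T^{1-\delta})$ (Section 4).
- In the worst case, black-box constructions need size $\Omega(T/\log\log T)$. They need size $\Omega(T)$ if their depth is at most $T^{1-\varepsilon}$ (Section 5).

The construction of Ren et al. has constant depth and ours does not. The last result shows that this difference is unavoidable for black-box constructions.

## 2 Preliminaries

Logarithms have base 2, $T$ is sufficiently large, and hidden constants may depend on the DP problem.

**Selective State Space Module:** We use the architecture of Ren et al. (2024). On inputs $\mathbf u_t$, the module starts from $H_0=0$ and computes
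$$H_t=\exp\!\big(A\,\mathrm{diag}(\Delta_t)\big)\odot H_{t-1}+\mathbf b_t(\Delta_t\odot\mathbf u_t)^\top,\qquad \mathbf y_t=H_t^\top\mathbf c_t+\mathbf s\odot\mathbf u_t .$$
The exponential is entrywise, $\mathbf b_t=W_b\mathbf u_t$, $\mathbf c_t=W_c\mathbf u_t$ and $\Delta_t=\mathrm{Softplus}(W_\Delta\mathbf u_t)$.

**Mamba Layer:** With $\sigma=\mathrm{SiLU}$, a layer updates the residual stream by
$$\mathbf x\ \leftarrow\ \mathbf x+W_3\big(\mathrm{SSM}(W_1\mathbf x+\mathbf b^{(1)})\odot\sigma(W_2\mathbf x+\mathbf b^{(2)})\big).$$
The stream starts with the current token and its position. The next token is an affine readout, rounded to integers. Numbers have $O(\log T)$ bits.

The *size* of a model is the number of its parameters over all layers, including those equal to zero. Up to a constant factor, it bounds the recurrent state, the width and the number of operations per token. Layers may have different dimensions, and the stream may be widened by appending zeros. If all layers are padded to one width, our bounds hold for the number of nonzero parameters, which is the count used in the proof of Ren et al.

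**DP with CoT:** The prompt consists of a fixed number of input sequences, each followed by its own separator. The vector $\nu$ of their lengths is the *problem size*. The model must output $(i,\mathrm{dp}(i))$ for every DP state $i$ in the prescribed order, and then the answer. For $n\le T$, it *solves* the problem if it does so on every instance with prompt length at most $n$ and total length at most $T$.

**Assumption 1.**

- Tokens are integer vectors of constant dimension with polynomially bounded entries. We identify them with *words* of $w=O(\log T)$ bits.
- Each DP value, and the answer, depends on at most $K=O(1)$ earlier tokens, called its *operands*.
- Given $\nu$, Boolean circuits of size $\mathrm{polylog}\,T$ compute the first state, the next state, the positions of a state's operands, the transition, whether a state enters the answer, and the aggregation.

Ren et al. compute these functions by constant-size SiLU networks with polynomially bounded weights. For integer tokens, the convention of Yang et al. (2024), such a network can be evaluated and rounded by a circuit of size $\mathrm{polylog}\,T$. Assumption 1 therefore covers their setting.

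Round $T$ up to a power of two and call the generated tokens $x_0,x_1,\dots$. *Step $v$* is the forward pass that outputs $x_v$. The *control word* $q_v$ consists of $\nu$, $v$, the DP state at $v$ (or a marker for the answer), and the positions of the earlier states that enter the answer. It has $O(\log T)$ bits and depends only on $\nu$ and $v$. Circuits of size $\mathrm{polylog}\,T$ compute $q_{v+1}$ and the operand positions $\pi_1(v),\dots,\pi_K(v)$ from $q_v$, as well as
$$x_v=f(q_v,x_{\pi_1(v)},\dots,x_{\pi_K(v)}).$$
Operands may lie in the prompt, and unused operands point to its first token. After the answer, the control words continue with dummy positions whose operands are all unused.

## 3 Can Mamba COPY a Token It Has Discarded?

### 3.1 Mamba as a one-way program

A *stream program* is a list of instructions, executed in order once per token. It acts on Boolean registers, which start each pass holding the token, its position and zeros. Further zero registers may be appended along the list. There are two kinds of instruction.

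- A *gate* overwrites one register with a threshold function of the registers. Its weights are polynomially bounded integers.
- A *page of side $d$* owns $d^2$ integer cells, initially zero, which persist between passes. It either clears all cells or adds a nonnegative $O(\log T)$-bit number to one cell. It then copies one cell into registers. The choice, the number and both addresses are taken from registers.

**Lemma 1 (Compile stream programs).** *A stream program with polynomially many registers can be simulated for $2T$ passes by Mamba layers with $O(\log T)$-bit numbers. Where the program has $D$ registers, the width is $O(D)$, a gate costs size $O(D)$, and a page of side $d\le D$ costs size $O((d+\log T)D)$.*

The proof is in Appendix A.1. For $D=O(d)$, storage costs $O(1)$ parameters per cell, and each page can be accompanied by $O(d)$ gates at the same order of cost.

### 3.2 Retrieval by recomputation

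Let $k$ be a power of two and $d$ a power of four. Put $W=T/k$ and $g=d^5$. Divide the positions $0,\dots,T-1$ into $k$ consecutive *epochs* of length $W$.

We may fix up to $\log T$ predicates on control words, each with a circuit of size $\mathrm{polylog}\,T$. The *extended control word* $z_v$ consists of $q_v$ and, for each predicate, the number of $u<v$ such that $q_u$ satisfies it.

**Definition 1 (Layout).** A $(k,d,S,R)$-layout specifies the following for every problem size.

- Each epoch is divided into intervals called *segments*. Each segment has a *level*, and levels are nondecreasing along the sequence.
- Some generated positions are *kept*. Every other generated position $v$ has a *bank* $\beta(v)\in[B]$ and an *address* $a(v)\in[g]$.

We require five properties.

1. At most $S$ positions are kept, and $Bg\le S$.
2. The map $(\beta,a)$ is injective on the unkept positions of each segment. If $u$ and $v$ are unkept and $u$ has lower level, then $\beta(u)<\beta(v)$.
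3. If $u$ is an operand of $v$ and both are unkept, then either $u$ has lower level, or they share a segment and $\beta(u)<\beta(v)$.
4. If level $i$ has $s_i$ segments, then $\prod_i(1+s_i)\le R$.
5. Given $v$, one can compute its segment, its level, whether it is kept, the number of kept positions before it, and its bank and address. Given a segment, a bank and an address, one can compute the corresponding position, if any. These computations use $d$ registers and at most $d^2$ gates and lookups, and are the same for all problem sizes. A lookup returns $z_u$ for any $u$ up to the first position of the following epoch.

Segments of one level can share banks. By property 3, recomputing a segment only moves data toward later banks, which is the direction in which Mamba can move it.

**Theorem 1 (COPY by recomputation).** *There are an absolute constant $c_0$ and a constant $c$, depending only on the DP problem and the predicates, with the following property. Suppose that a problem satisfying Assumption 1 has a $(k,d,S,R)$-layout with $T/k\le S\le T$ and*
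$$(kR\log^cT)^2\le d\le T^{1/c_0}.\tag{1}$$
*Then a Mamba of size $O(n+S)$ and width $O(d)$ retrieves all operands of $x_v$ at step $v$, for every $v$, and solves the problem.*

The proof is in Appendix A.2. Recomputation multiplies the work by about $R$. The model makes up for this by moving $\sqrt d$ values between its layers for every token it emits.

## 4 Solving DP with Sublinear Size

Our main result is that every DP problem has a layout with $S=o(T)$.

**Theorem 2 (Solve any DP problem with sublinear size).** *Let a DP problem satisfy Assumption 1. For all $n\le T$, it is solved by a Mamba with $O(\log T)$-bit numbers, width $T^{o(1)}$ and size*
$$O\!\left(n+T\,\frac{\log\log\log T}{\log\log T}\right).$$
*In particular, the total inference cost is $o(T^2)$ whenever $n=o(T)$.*

The proof is in Appendix A.3. It classifies dependencies by the highest bit in which their endpoints differ, as in Valiant's (1977) depth reduction, and removes two rare groups of classes. Removing a group of high bits lets $k$ segments share one workspace. Removing a group of low bits lets many values be recomputed at once. The model chooses these groups while it runs, so one set of weights serves all problem sizes.

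The term $n$ cannot be dropped. A model that repeats $\Omega(n)$ arbitrary tokens of $\log T$ bits needs $\Omega(n\log T)$ bits of state (Jelassi et al., 2024).

The saving is much larger when the computation consists of a few passes.

**Definition 2 (Multi-pass locality).** A DP problem is *$h$-pass $m$-local* if each generated position has a pass number in $[h]$ with three properties. It is computed from $q_v$ by a circuit of size $\mathrm{polylog}\,T$. It is nondecreasing in $v$. Every operand $u$ of $v$ in the same pass satisfies $v-u\le m$.

Operands in the prompt or in earlier passes are unrestricted.

**Theorem 3 (Solve multi-pass DP problems with polynomial savings).** *Fix $h$ and $\varepsilon\in(0,1]$. An $h$-pass $m$-local problem that satisfies Assumption 1 and has $m\le T^{1-\varepsilon}$ is solved by a Mamba of size $O(n+T^{1-c_1\varepsilon/h})$, where $c_1>0$ is an absolute constant.*

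The proof is in Appendix A.4. As an example, consider finding the cells of an edit-distance table that lie on an optimal alignment. One pass computes the distances between prefixes. A second pass, in reverse order, computes the distances between suffixes and combines the two tables. Here $T=\Theta(n^2)$ and $m=O(n)$. Between the passes, $\Theta(T)$ values are still awaiting use, so the locality theorem of Ren et al. gives only $O(T)$. Theorem 3 gives $O(T^{1-\delta})$ for a constant $\delta>0$.

## 5 How Much More Can Be Saved?

Our construction uses the transition only as a subroutine, and so does that of Ren et al. We now bound what any such construction can achieve.

Fix a dependency graph of bounded in-degree on fewer than $T$ positions. The prompt is a single separator, $q_v=v$, and tokens have $w=\lceil10\log T\rceil$ bits. A *black-box Mamba* may contain additional stateless layers, each of which evaluates $f$ or some $\pi_\kappa$ once on bits of the stream and adds one to the size. Its weights may depend on the graph but not on $f$. It must generate the correct tokens for every $f$. The proof of Theorem 2 gives such a model, of size $O(T\log\log\log T/\log\log T)$, for every graph.

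**Theorem 4 (Limits of black-box constructions).** *For models with $O(\log T)$-bit numbers, the following hold.*

1. *For some graph, every black-box Mamba has size $\Omega(T/\log\log T)$.*
2. *For every $\varepsilon\in(0,1)$ there is a graph on which every black-box Mamba with at most $T^{1-\varepsilon}$ layers has size $\Omega_\varepsilon(T)$.*

The proof is in Appendix A.5. Within this class, the bound $O(T)$ is thus optimal up to depth $T^{1-\varepsilon}$, even for an empty input. At unrestricted depth, Theorem 2 is optimal up to a factor $\log\log\log T$.

## 6 Related Work

**Memory of recurrent models:** Jelassi et al. (2024), Wen et al. (2024) and Yang et al. (2024) derive lower bounds from the information that the state must retain about the input. Koren et al. (2026) give essentially matching bounds for associative recall in Mamba. Such lower bounds cannot exceed the information in the prompt, so they correspond to our term $n$.

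**Recurrent models with CoT:** To our knowledge, the $O(T)$ bounds of Ren et al. (2024) and Yang et al. (2024) were the best known for arbitrary DP problems with the prescribed output. Zubić et al. (2026) simulate streaming algorithms by generalized state space models. Their simulation uses unrestricted readout maps and inserts thought tokens that carry information back to the first layer. We use Mamba layers and insert no tokens.

**Trading space for time:** Hopcroft, Paul and Valiant (1977) pebble any $N$-node graph of bounded in-degree with $O(N/\log N)$ pebbles. Lengauer and Tarjan (1982) determine the time required, and Bilardi and De Stefani (2024) give a recent treatment. Williams (2025) obtains much smaller space for Turing machines, at superpolynomial time. These algorithms overwrite memory freely and need not produce output at a fixed rate. Our recursive recomputation comes from this line of work, and Theorem 3 uses checkpoints in the manner of Griewank (1992). Closest to our schedule is that of Alwen and Blocki (2016), who keep a set obtained from Valiant's lemma and periodically recompute upcoming operands. Their schedule reduces average memory, while its peak memory can remain linear. The reduction in Theorem 4 follows the pebbling arguments of Dwork et al. (2005), Dziembowski et al. (2011) and Alwen and Serbinenko (2015).

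## 7 Limitations

The factor saved in Theorem 2 grows very slowly, and our models are very deep. The results concern expressive power and say nothing about training. For strictly $m$-local problems, the $O(m)$ bound of Ren et al. remains better than Theorem 3. Theorem 4 does not cover models that exploit a particular transition, and we do not claim that its graphs have the small circuits of Assumption 1. We have not closed the $\log\log\log T$ gap between Theorems 2 and 4.

## A Appendix

### A.1 Proof of Lemma 1

Each register is a coordinate of the stream, and $O(D)$ further coordinates serve as scratch space. We keep each register within $\eta$ of its Boolean value, where $\eta$ is an inverse polynomial in $T$ chosen below.

**Gates.** As observed by Ren et al., setting $W_1=0$, $\mathbf b^{(1)}=\mathbf 1$, $W_b=0$ and $\mathbf s=\mathbf 1$ makes the SSM output equal to $\mathbf 1$. The block is then a two-layer SiLU network. For all real $y$ and $\mu>0$,
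$$|\sigma(\mu y)/\mu-\mathrm{ReLU}(y)|\le1/\mu,\qquad \sigma(y)-\sigma(-y)=y.$$
Write the gate as $\mathbf 1[\xi\ge1]$, where $\xi$ is an integer affine form. For small $\eta$, the computed $\xi$ is within $1/3$ of its true value. The output of the gate is then exactly
$$\mathrm{ReLU}(3\xi-1)-\mathrm{ReLU}(3\xi-2).$$
Two channels approximate this within $2/\mu$. Two more cancel the old content of the target coordinate. The layer has size $O(D)$, and its error does not depend on earlier errors.

The same gates extract, from the top down, the bits of a nonnegative integer that a coordinate holds with error at most $1/4$. After a constant shift, this also decodes the input embedding. The output token is an affine function of registers.

**Pages.** We store values by one-hot outer products, as Ren et al. do for COPY. Regard the cells as a $d\times d$ matrix. With $4d$ gates, form one-hot vectors $\mathbf r,\mathbf o$ for the row and column to be written, and $\mathbf r',\mathbf o'$ for those to be read. Let $y$ be the number to be added and $\chi$ the clear flag. If $\chi=1$, set $\mathbf r=0$.

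Give the SSM the input $(\mathbf o/\lambda,\ \mathbf r,\ \mathbf r',\ \lambda y+\Lambda\chi)$, which is linear in the registers. Take $\mathbf b=\mathbf r$, $\mathbf c=\mathbf r'$ and $\mathbf s=0$. Let every entry of $A$ be $-\theta$, and let every channel have $\Delta=\mathrm{Softplus}(\lambda y+\Lambda\chi)$. On the first $d$ channels,
$$H\leftarrow e^{-\theta\Delta}H+(\Delta/\lambda)\,\mathbf r\mathbf o^\top.$$
Gate these channels by $\sigma(\mathbf o')$, and let $W_3$ sum them and divide by $\sigma(1)$. The result is $\mathbf r'^\top H\mathbf o'$. It is added to a scratch coordinate that the preceding layer has zeroed, and $O(\log T)$ gates extract its bits. The total size is $O((d+\log T)D)$.

**Errors.** First suppose that the registers are exact. Let $V=\mathrm{poly}(T)$ bound the sum of all numbers added, and take $\lambda\ge2T$. If $\chi=0$, then $|\Delta-\lambda y|\le1$. Hence the entries of $H$ stay below $V+1$, and one pass increases the error of an entry by at most
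$$1/\lambda+\theta(\lambda V+1)(V+1).$$
If $\chi=1$, the error after the pass is at most $(V+1)e^{-\theta\Lambda}$. Choose $\lambda$, then $1/\theta$, then $\Lambda$ as large enough polynomials in $T$. The error then stays below $1/10$ for $2T$ passes.

All operations in this layer have polynomial Lipschitz constants on the relevant range, and all decay factors lie in $[0,1]$. Perturbing the registers by $\eta$ and rounding to $p$ fractional bits therefore changes its output by at most $\mathrm{poly}(T)(\eta+2^{-p})$. This polynomial does not depend on $\eta$ or $\mu$. Choose $\eta$, then $\mu$, then $p=O(\log T)$, so that reads have error at most $1/4$ and gates have error at most $\eta$. The invariant follows by induction over the instructions. ∎

### A.2 Proof of Theorem 1

We construct a stream program and apply Lemma 1. Put $F=\sqrt d$, and let $C$ be the least power of two with
$$C\ge24KRT/F.$$
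By (1), $C\le48KW/\log^cT$. For large $c$ and $c_0$ we have $g\le C\le W/2$. Divide each epoch into *chunks* of length $C$.

An operand of a position in epoch $e$ is *old* if it was generated in an epoch numbered at most $e-3$. Other operands will be read directly. The old operands of each chunk will be prepared during the preceding chunk.

The program consists of four blocks, in the following order.

**Block 1: control words.** This block has only $\mathrm{polylog}\,T$ registers. Pages of side 1 record the positions of the separators. They also count the states that enter the answer and record their positions. With the current token, these data determine $q_v$ at step $v$. Further pages count the predicates and give $z_v$.

The map $z_u\mapsto z_{u+1}$ has a circuit of size $\mathrm{polylog}\,T$. Applying it $2C$ times gives $z_{v+2C}$. The block has size $C\,\mathrm{polylog}\,T$, which is $O(W)$ for large $c$. We then widen the program to $O(d)$ registers.

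**Block 2: the controller.** This block computes the commands for the current step, as specified below. It uses lookups of $z_u$, implemented as follows.

For each multiple $u\le T$ of $\lceil\sqrt T\rceil$, pages of side 1 hold $z_u$. This entry is written at step $u-2C$ if $u\ge2C$, and at step $u$ otherwise. A lookup scans the table for the last entry at or before the requested position. It then advances that entry at most $\lceil\sqrt T\rceil$ times. At any step $v\ge W$, this returns $z_u$ for every $u\le\min(v+2C,T)$. Each lookup in the program has its own copy of the table and costs $d\sqrt T\,\mathrm{polylog}\,T$.

**Block 3: stored tokens.** This block contains three memories, made of pages of side $d$.

- The *prompt memory* stores the prompt, in $K+1$ copies.
- The *recent memory* has $K+1$ copies of three buffers of length $W$. Epoch $e$ uses buffer $e\bmod3$, which is cleared at step $eW$. Token $x_{v-1}$ is written at step $v$, before the read of that step.
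- The *archive* has $S$ cells. At step $v\ge W$, one copy of the recent memory supplies $x_{v-W}$. If this position is kept, the token is written to the archive at its rank among the kept positions. The controller finds the rank by property 5.

At every step, $K$ copies of the first two memories supply all operands that are not old. The kept tokens of epochs up to $e-3$ are archived by the end of epoch $e-2$. They are therefore available whenever a chunk of epoch $e$ is being prepared.

**Block 4: the workspace.** This block contains the $B$ banks in increasing order, each made of $g/d^2$ pages. They are followed by two buffers of $C/g$ banks each, which the chunks use alternately. A position of a chunk owns the cell of its buffer given by its offset in the chunk. An unkept position $v$ of a segment uses the cell $(\beta(v),a(v))$.

A cell has $K$ fields of $w$ bits. The *record* of $v$ has $x_{\pi_\kappa(v)}$ in field $\kappa$. A *move* fills one empty field by addition. Its source $u=\pi_\kappa(v)$ is read from the spare copy of the prompt, from the archive, or from a bank. In the last case the move reads the record of $u$ and applies $f(q_u,\cdot)$ to obtain $x_u$.

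At the end of step $v$, the program has read the old operands of $v$ from the current buffer and the other operands from Block 3. It applies $f$ and outputs $x_v$. It remains to fill each buffer correctly and in time.

**The recomputation.** A *sweep* visits all banks in increasing order, and we call each visit a *phase*. For a segment or chunk $G$ there are two kinds of sweep.

- $\mathrm{Clear}(G)$ clears each bank used by $G$.
- $\mathrm{Fill}(G,U)$ performs, in each bank, all moves into cells of $G$ whose source lies in $U$.

Here $U$ is either a segment, meaning its unkept positions, or the set $U_0$ of prompt and kept positions. For a segment $G$, the procedure $\mathrm{Load}(G)$ is:

1. Run $\mathrm{Clear}(G)$ and $\mathrm{Fill}(G,U_0)$.
2. For each segment $G'$ of lower level, run $\mathrm{Load}(G')$ and then $\mathrm{Fill}(G,G')$.
3. Run $\mathrm{Fill}(G,G)$.

We claim that $\mathrm{Load}(G)$ changes only banks used by levels up to that of $G$, and leaves the record of every unkept $v\in G$ in its cell. We use induction on the level.

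By property 2, the recursive calls do not touch the banks of $G$, and distinct positions of $G$ have distinct cells. Thus steps 1 and 2 correctly fill every field whose source is in the prompt, is kept, or has lower level. By property 3, each remaining source lies in $G$ and in an earlier bank. Step 3 visits the banks in increasing order, so that source's record is complete when it is read. Each field is written exactly once after clearing. This proves the claim.

To prepare a chunk of epoch $e\ge3$, run steps 1 and 2 with the chunk in place of $G$. Move only old operands, and let $G'$ range over all segments in epochs up to $e-3$. By the claim, the buffer then contains every old operand of the chunk. Chunks of earlier epochs need no preparation. In every move, the source page precedes the target page in the program.

Loading a segment of level $i$ involves $N_i=1+\sum_{j<i}s_jN_j$ calls, so $N_i=\prod_{j<i}(1+s_j)$. Preparing a chunk therefore involves at most $1+\sum_js_jN_j\le R$ calls, including itself. Each call accounts for at most four sweeps: three of its own and one into its caller. Hence there are at most $4R$ sweeps.

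**Performing $F$ moves per step.** A phase has at most $Kg$ moves, and none of them changes a source of that phase. Classify the moves by the source's cell number within its page, the target's cell number within its page, and the field $\kappa$. There are at most $Kd^4$ classes. Within one class, each page is asked for only one cell and receives at most one addition.

Split each class into batches of $F$ moves, the last possibly smaller. Since $g=d^5$ and $F\le d$, the number of batches is at most
$$Kg/F+Kd^4\le2Kg/F.$$
Allot exactly $2Kg/F$ steps to every phase. A clearing phase needs only one of them. Preparing a chunk then takes at most
$$4R\cdot(B+2C/g)\cdot2Kg/F\ \le\ 24KRT/F\ \le\ C$$
steps, so it fits within the preceding chunk.

A batch travels along the stream in $F$ slots of $O(\log T)$ registers. A slot names the two pages and the kind of source. It holds $q_u$ if needed, and has room for the value read. Each page reads the common source cell and copies it to the slots that name the page as their source. A page named as a target takes the value from that slot, applies $f$ if needed, shifts the result to field $\kappa$, and adds it to the common target cell. This takes $F\,\mathrm{polylog}\,T=O(d)$ gates per page, by (1).

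**Computing the commands.** The offset of $v$ in its chunk determines a sweep number, a bank and a batch number. The controller finds the sweep by tracing the recursion, without performing any moves. There are at most $4R$ sweeps and $R$ segments, and the recursion has depth $O(\log R)$.

It then runs through the $Kd^4$ classes. For each class it runs through the $Kg$ possible moves into the bank, and it retains the moves of the required batch. In a clearing phase it only tests whether the bank is used. Property 5 and the lookups provide all the data, because the next chunk ends before position $v+2C$.

Since $K$, $R$ and all polylogarithmic factors are at most $d$, this computation uses $O(d)$ bits and $d^{O(1)}$ operations, with an absolute exponent. It unrolls into $d^{O(1)}$ gates and lookups on $O(d)$ registers. Block 2 thus has size $d^{O(1)}\sqrt T$. For a large absolute constant $c_0$, this is at most $T/d\le W$.

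**Total size.** Blocks 1 and 2 have size $O(W)$. Blocks 3 and 4 contain $O((n+S+W)/d^2)$ pages, each of size $O(d^2)$ together with its gates. Since $W\le S$, the total is $O(n+S)$. Every output is correct by induction on $v$. ∎

### A.3 Proof of Theorem 2

Let $k=2^\ell$ be the largest power of two with $k^{k+1}\le\sqrt{\log T}$. Then
$$k=\Theta(\log\log T/\log\log\log T).$$
Put $r=10\lfloor\log T/(20k)\rfloor$ and $d=2^{r/5}$. Thus $d$ is a power of four and $g=2^r$.

The offset of a position in its epoch has $\log W$ bits. For $j\in[k]$, let $I_j$ be the $j$-th group of $\ell$ bits from the top, and $J_j$ the $j$-th group of $r$ bits from the bottom. These $2k$ groups are disjoint, since $kr\le\frac12\log T$ and $(k+1)\ell\le\frac12\log\log T$.

Call $v$ *$j$-marked* if it has an operand $u$ in its own epoch such that the highest bit in which $u$ and $v$ differ lies in $I_j\cup J_j$. These are the $k$ predicates counted in $z_v$. Each position is $j$-marked for at most $K$ values of $j$. In each epoch, some $j$ therefore marks at most $KW/k$ positions. Choose the least such $j$ and keep the $j$-marked positions of that epoch.

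In epoch $e$, with its chosen $j$, split an offset from the top down as
$$(\alpha,\ \rho,\ \gamma,\ a,\ \gamma'),$$
where $\rho$ occupies $I_j$ and $a$ occupies $J_j$. Using lexicographic order, define
$$\text{level}=(e,\alpha),\qquad\text{segment}=(e,\alpha,\rho),\qquad\text{bank}=(e,\alpha,\gamma,\gamma'),\qquad\text{address}=a.$$

We check the five properties with $S=KT/k$ and $R=2^{\sqrt{\log T}}$.

1. At most $k\cdot KW/k=S$ positions are kept. For every $j$, a bank number omits $\ell+r$ bits of the position. Hence $Bg=T/k$.
2. Within a segment $\rho$ is fixed, so the bank and address determine the position. The level is a prefix of the bank number, so lower levels have earlier banks.
3. Let $u$ be an operand of $v$, both unkept. If $u$ is in an earlier epoch, it has lower level. Otherwise consider the highest bit in which they differ. There $u$ has a 0 and $v$ has a 1. Since $v$ is unkept, this bit lies outside $I_j\cup J_j$. If it lies in $\alpha$, then $u$ has lower level. If it lies in $\gamma$ or $\gamma'$, then $u$ is in the same segment and in an earlier bank.
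4. An epoch has $k^j\le k^k$ segments, so there are at most $\sqrt{\log T}$ in all. Now use $1+s\le2^s$.
5. The counters at the two ends of an epoch determine its $j$. The number of kept positions before $v$ is a sum of at most $k$ differences of counters. The remaining maps evaluate one predicate or rearrange bits. All of this takes $\mathrm{polylog}\,T$ gates and lookups.

Finally, $\log d=\Theta(\log T/k)$, whereas $\log(kR\log^cT)=O(\sqrt{\log T})$. So (1) holds for large $T$, and $d=T^{o(1)}$. Theorem 1 gives size $O(n+T/k)$. ∎

### A.4 Proof of Theorem 3

Put $c_1=\min\{1/42,\,1/(8c_0)\}$. Let $k$ be the largest power of two not exceeding $T^{c_1\varepsilon/h}$, and let $d=k^{4h+4}$. Divide each epoch into $g=d^5$ intervals of length $M=W/g$. Since $k^2g=k^{20h+22}\le T^\varepsilon$, we have $M\ge km$. Assign dummy positions to pass $h$.

Each epoch is one segment, and its level is the pass number of its first position. Keep the first $m$ positions of every interval. Also keep every epoch in which the pass number changes. There are fewer than $h$ such epochs. An unkept position in pass $i$ with offset $aM+\gamma$, where $0\le\gamma<M$, receives bank $(i,\gamma)$ and address $a$.

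At most $Tm/M+hW\le(h+1)W$ positions are kept, and $Bg=hMg=hW$. This gives property 1 with $S=(h+1)W$. Property 2 is immediate.

For property 3, note that the level of an unkept position equals its pass number. If $v$ is unkept and its operand $u$ is in the same pass, then $v-u\le m\le\gamma(v)$. So $u$ lies in the same interval and has smaller $\gamma$.

Property 4 holds with $R=k^{2h}\ge(k+1)^h$. Property 5 needs the pass numbers at the ends of at most $k$ epochs, and takes $k\,\mathrm{polylog}\,T$ operations.

Finally, $\sqrt d=k^2R\ge kR\log^cT$ for large $T$, and $d\le k^{8h}\le T^{1/c_0}$. Theorem 1 gives size $O(n+T/k)$. ∎

### A.5 Proof of Theorem 4

In the *pebble game*, a move either removes a pebble or places one on a node whose predecessors all carry pebbles. The graph starts empty, and every node must be pebbled at some time. We use two published results.

- **Lengauer and Tarjan (1982).** The worst-case time to pebble an $N$-node acyclic graph of bounded in-degree with $S=\Omega(N/\log N)$ pebbles is $S\cdot2^{2^{\Theta(N/S)}}$. In particular, there is $c_2>0$ such that, for all large $N$, some such graph with at most $N$ nodes cannot be pebbled with $c_2N/\log\log N$ pebbles in $N^3$ moves.
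- **Schnitger (1983).** For every $\varepsilon'\in(0,1)$ there is $\delta>0$ such that, for all large $N$, some $N$-node acyclic graph of in-degree $O_{\varepsilon'}(1)$ retains a path of $N^{1-\varepsilon'}$ nodes after any $\delta N$ nodes are deleted.

Consider a deterministic algorithm that works in rounds. In each round it issues queries to $f$ and *claims* of the form $x_u=y$, and then receives the answers. A query $(v,y_1,\dots,y_K)$ automatically claims that each predecessor $\pi_\kappa(v)$ has value $y_\kappa$. The *true query* of $v$ is the one with the correct operands. A node is *guessed* if a true claim about it is made and no earlier round contains its true query.

**Lemma 2 (Few nodes can be guessed).** *Let $f$ be uniformly random, and let the algorithm make at most $T^4$ claims. It guesses at least $r$ nodes with probability at most $2^{-wr/2}$. Consequently, if it also receives $s$ words of advice, then with probability at least $1-2^{-w}$ no advice makes it guess $2s+2$ nodes.*

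*Proof.* We can sample $f$ as follows. Choose independent uniform values $x_v$ and an independent uniform function $f'$. Then overwrite $f'$ at each true query with the corresponding $x_v$.

Fix a set $X$ of $r$ nodes and a claim number $i(u)$ for each $u\in X$. Consider the event that, for every $u\in X$, claim $i(u)$ is the first true claim about $u$ and no earlier round contains the true query of $u$. Condition on $f'$ and on the values outside $X$. We show that at most one assignment to $X$ produces this event.

Take two such assignments, and suppose their runs agree before some round. They issue the same queries and claims in that round. For $u\in X$, if claim $i(u)$ has now been issued, the assignments agree on $u$. Otherwise all claims about $u$ so far are false in both runs. Hence the same queries are true in both runs. If a true query in this round belongs to $u\in X$, then claim $i(u)$ has been issued, so its answers agree. All other answers agree by the conditioning. By induction the runs coincide, and so do the assignments.

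The event therefore has probability at most $2^{-wr}$. There are at most $T^{5r}\le2^{wr/2}$ choices of $X$ and $i$, which proves the first statement. A union bound over the $2^{sw}$ advice strings proves the second. ∎

In both parts below we may assume that the model has size $s\le T$.

**Part 1.** Take the Lengauer–Tarjan graph with $N=T-1$. Generation is an algorithm with at most $T^2$ queries. Give each query its own round, and treat each output as a claim in its own round. Between rounds, the configuration consists of the recurrent states, the stream, the position and the layer number. It fits in $O(s)$ words.

By Lemma 2, some $f$ has two properties: the full run guesses no node, and the run resumed from any configuration guesses $O(s)$ nodes. Let $P_i$ be the set guessed by the run resumed after round $i$. Then $P_0=\emptyset$.

If round $i$ is the true query of $v$, then $P_{i-1}$ contains all predecessors of $v$, and $P_i\subseteq P_{i-1}\cup\{v\}$. In every other round, $P_i\subseteq P_{i-1}$. Every node is output without being guessed, so its true query occurs at some time. These sets thus describe a pebbling with $O(s)$ pebbles and at most $2T^2$ moves. Hence $s=\Omega(T/\log\log T)$.

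**Part 2.** Let $N=\lfloor T/4\rfloor$, and let the model have $L\le T^{1-\varepsilon}$ layers. The graph has three parts.

- Nodes $1,\dots,N$ form Schnitger's graph for $\varepsilon'=\varepsilon/2$.
- Nodes $N+1,\dots,2N$ form a separate path.
- For $v\in[N]$, node $2N+v$ has operands $v$ and $2N$.

Choose the transition uniformly at random on the nodes below $2N$. For $j\in\{0,\dots,N\}$, extend it to a transition $f_j$ as follows. Node $2N$ returns $j$ on the operand $x_{2N-1}$ and returns 0 otherwise. Node $2N+v$ returns its first operand if its second operand equals $v$, and returns 0 otherwise.

When the tokens are given, a Mamba can be evaluated one layer at a time over all positions. This takes at most $L$ rounds of queries.

First fix the transition on the first part, which fixes $x_1,\dots,x_N$. Evaluate the model on these tokens under $f_0$, and apply Lemma 2 to the path. With probability $1-o(1)$, no node of the path is guessed. A true claim about node $N+i$ can then occur only after round $i$. Since $L<N$, the true query of node $2N$ is never made. The recurrent state $H^*$ after reading $x_N$ is therefore the same under all the $f_j$.

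Now fix the transition on the path instead, and consider the following algorithm, whose advice is a recurrent state. For all $j\in[N]$ in parallel, it continues the model from that state under $f_j$, on the tokens
$$x_{N+1},\ \dots,\ x_{2N-1},\ j,\ \underbrace{0,\dots,0}_{j-1}.$$
It then claims that the last output equals $x_j$. It knows all these tokens in advance, so it needs at most $L$ rounds of queries to the first part. It makes at most $T^4$ claims. By Lemma 2, with probability $1-o(1)$ it guesses $O(s)$ nodes on every advice.

Choose a transition for which both events hold, and give the algorithm the advice $H^*$. The model is correct under every $f_j$, so all $N$ final claims are true. Let $X$ be the set of guessed nodes in the first part. Every node of that part outside $X$ has a true query in one of the $L$ rounds. Along a path that avoids $X$, the round of the first true query strictly increases. Such a path therefore has at most $L<N^{1-\varepsilon/2}$ nodes. Schnitger's theorem gives $|X|>\delta N$, and so $s=\Omega_\varepsilon(T)$. ∎
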